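# Maximizing influence in any unknown network with $\tilde\Theta(n\sqrt q)$ queries

Claude

*Autonomous unpublished manuscript*

**Contents**

- 1 Theoretical analysis of SURVEY
  - 1.1 Preliminaries
  - 1.2 Summary
  - 1.3 Arbitrary networks
  - 1.4 Covering the large clusters
- 2 Estimating the influence of a given seed set
- 3 Lower bound
  - 3.1 A hidden tree
  - 3.2 Reduction

## 1 Theoretical analysis of SURVEY

Wilder, Immorlica, Rice and Tambe [15] asked how many members of an unknown social network must be interviewed in order to choose influential seeds. We answer this question for arbitrary networks. With $n$ nodes and propagation probability $q$, the answer is $n\sqrt q$, up to logarithmic factors.

This section gives an algorithm, SURVEY, that queries this many uniformly random nodes. On every graph and for every seed budget, it attains a $1-1/e-\epsilon$ fraction of the optimal influence at propagation probability $(1-\epsilon)q$. For most values of $q$, this also yields a guarantee against the optimum at $q$ itself. Section 3 shows that adaptive algorithms can save at most logarithmic factors. Sections 2 and 3 together determine the cost of estimating influence up to a constant factor: it is $\Theta(n\min\{1,\sqrt{q\log n}\})$.

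### 1.1 Preliminaries

The network is a simple undirected graph $G=(V,E)$ with $n\ge2$ nodes. The algorithm knows $V$, a budget $K\le n$ and a probability $q\in(0,1/2]$, but it does not know $E$. As in [15], querying a node $v$ reveals its set of neighbors $N(v)$. We write $d(u,I)=|N(u)\cap I|$ and, for a vector $x$, $x(I)=\sum_{v\in I}x_v$.

Influence follows the independent cascade model, which we use in the live-edge form of Kempe et al. [10]. Every edge is *live* independently with probability $q$, and the components of the live graph are called *clusters*. We write $C(v)$ for the cluster of $v$, $C(S)=\bigcup_{v\in S}C(v)$, and $u\leftrightarrow S$ for the event $u\in C(S)$. Let
$$f_q(S)=\mathbb E|C(S)|,\qquad OPT_q=\max_{|S|\le K}f_q(S).$$

The proofs use rates in place of probabilities. At *rate* $\mu$, an edge is live with probability $1-e^{-\mu}$, and we write $\Pr_\mu$, $\mathbb E_\mu$, $f(S;\mu)$ and $OPT(\mu)$. The true rate is $\lambda=-\ln(1-q)\le 2q$. We often use the inequality
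$$1-e^{-cz}\ge c(1-e^{-z})\qquad(0\le c\le1,\ z\ge0).\tag{1}$$

We need three standard tools. The first is Sellke's threshold construction of an epidemic [13].

**Lemma 1.** *Let $(\xi_u)_{u\in V}$ be independent exponential variables with mean 1. Let $A_\mu(S)$ be the smallest set $I\supseteq S$ such that $\mu\,d(u,I)<\xi_u$ for all $u\notin I$. Then $A_\mu(S)$ is increasing in $\mu$ and has the law of $C(S)$ at rate $\mu$.*

*Proof.* Put $I_{-1}=\emptyset$, $I_0=S$ and $I_{k+1}=I_k\cup\{u:\mu\,d(u,I_k)\ge\xi_u\}$. These sets increase to $A_\mu(S)$, which gives monotonicity. By memorylessness, given $I_0,\dots,I_k$, the nodes $u\notin I_k$ join independently with probabilities $1-\exp(-\mu\,d(u,I_k\setminus I_{k-1}))$. A breadth-first search of the live graph has the same transition law. □

**Lemma 2** (Harris's inequality and Russo's formula; see [6])**.** *Let $X,Y$ be functions of the set $\omega$ of live edges.*

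- *If both are decreasing, then $\mathbb E_\mu[XY]\ge\mathbb E_\mu[X]\,\mathbb E_\mu[Y]$.*
- *$\frac{d}{d\mu}\mathbb E_\mu[X]=\mathbb E_\mu\sum_{e\in E\setminus\omega}\big(X(\omega\cup\{e\})-X(\omega)\big)$.*

**Lemma 3** (multiplicative weights [5])**.** *Let $a^1,\dots,a^T\in[0,1]^V$ and $0<\delta\le1$. Let $p^t$ be the probability vector with $p^t_v\propto\exp(\delta\sum_{s<t}a^s_v)$. Then every probability vector $p$ satisfies $\sum_t\langle p-p^t,a^t\rangle\le\delta T+(\ln n)/\delta$.*

### 1.2 Summary

#### Earlier work

Wilder et al. [15] show that on general graphs an algorithm may have to query almost the whole network. Their algorithm ARISEN is therefore analyzed on a stochastic block model with very few edges between communities.

Eckles et al. [4] treat general graphs with edge queries. They obtain influence $(1-1/e)OPT_q-\epsilon n$ from $\tilde O(qn^2+\sqrt q\,n^{3/2})$ such queries, a bound that is at least $n$ whenever $q\ge1/n$. They also point out that their hard instance fails for subconstant $q$. Alimohammadi et al. [1] predict outbreaks from a constant number of local queries, provided the graphs are large-set expanders with a local limit. With full access to the graph, nearly linear time suffices for influence maximization [2, 12, 16].

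We know of no earlier algorithm that has a constant approximation ratio on all graphs and queries only $o(n)$ nodes, in any range of $q\ge 1/n$.

#### SURVEY and its motivation

In Lemma 1, a node $u$ is influenced once it has $\xi_u/\lambda$ influenced neighbors. If $\xi_u$ exceeds a cutoff $\theta$, this count is large. A random $r$ fraction of the nodes then estimates it well, as long as $r\theta\gg\lambda\log n$. Only about $\theta n$ nodes have $\xi_u\le\theta$, and we query those directly. The cost is $(r+\theta)n$, and balancing the two terms gives the square root.

**Procedure** Simulate$(S,\mu,\xi)$

> **Require:** the neighbors of all nodes in a set $R$, sampled at rate $r$, and of all $u$ with $\xi_u\le\theta$.
>
> Let $\hat d(u,I)=d(u,I)$ if $\xi_u\le\theta$, and $\hat d(u,I)=d(u,I\cap R)/r$ otherwise.
>
> Start from $I=S$. While some $u\notin I$ has $\mu\,\hat d(u,I)\ge\xi_u$, add the first such $u$ in a fixed order of $V$.
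>
> **return** $I$

Like ARISEN, SURVEY computes a weight for each node and draws its seeds independently from these weights. We learn the weights by stochastic gradient ascent on a concave relaxation, an approach that Karimi et al. [9] use for known graphs. Each gradient step needs new queries, so we can afford only polylogarithmically many steps. To make that enough, we cap the gradient at a level $M$. A cluster of size $s$ and total weight $z$ is given the value $\psi_M(s,z)$, where
$$\psi_M(s,z)=s\left(1-e^{-z\min\{1,M/s\}}\right),\qquad g_M=\frac{\partial\psi_M}{\partial z},\qquad \phi_M(s,z)=\int_0^1g_M(s,uz)\,du.$$
Note that $\psi_M(s,z)=z\,\phi_M(s,z)$. We abbreviate $\psi_M(|C|,x(C))$ to $\psi_M(C,x)$, and likewise for $g_M$ and $\phi_M$.

**Algorithm 1** SURVEY

> **Require:** $n,K,q,\epsilon$.
>
> Set $\ell=\lceil300\,\epsilon^{-1}\log_2n\rceil$, $\delta=\ell^{-6}$, $T=\ell^{13}$, $\theta=\ell\sqrt{3\lambda}$ and $r=\min\{1,T\theta\}$.
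>
> **Step 1:** Put each node in $R$ independently with probability $r$. For $t=1,\dots,T$, draw independent thresholds $\xi^t$ and a rate $\lambda_t$ with $\ln(\lambda/\lambda_t)$ uniform on $[0,\epsilon/2]$. Query $R$ and every $u$ with $\xi^t_u\le\theta$ for some $t$.
>
> **Step 2:** For all $t$ and $v$, set $\hat C^t_v=$ Simulate$(\{v\},\lambda_t,\xi^t)$.
>
> **Step 3:** For each $M=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, start from $x^1_v=K/n$ and iterate
> $$x^{t+1}_v\propto x^t_v\exp\big(\delta\,g_M(\hat C^t_v,x^t)/M\big),\qquad x^{t+1}(V)=K.$$
> Set $\bar x_M=\frac1T\sum_{t\le T}x^t$ and $\mathrm{score}(M)=\frac1T\sum_{t\le T}\sum_vx^t_v\,\phi_M(\hat C^t_v,x^t)-2\delta KM$.
>
> **Step 4:** Let $\hat M$ have the highest score. **return** $K$ independent samples from $\bar x_{\hat M}/K$.

#### Proof overview

We first show that each simulated cascade lies between two true cascades at nearly equal rates. Since the rate is random, those two cascades usually have almost the same size and weight. The gradients in Step 3 are therefore almost unbiased, and Step 3 maximizes the capped objective up to an error $O(\delta KM)$.

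This error is acceptable only if $M$ is within a polylogarithmic factor of $OPT/K$. The main difficulty is that clusters can be far larger than that, and a given node may belong to one only rarely. We prove that, in any graph, a small part of the budget can be spread so that *every* large cluster gets weight proportional to its size. With this extra weight, the cap costs nothing.

### 1.3 Arbitrary networks

**Theorem 1.** *Let $0<\epsilon\le1/2$. SURVEY queries each node independently with the same probability, which is*
$$O\left(\sqrt q\,(\epsilon^{-1}\log n)^{14}\right).$$
*It runs in time polynomial in $n$ and $1/\epsilon$. For every graph $G$ and every budget $K$, its output $S$ satisfies*
$$\mathbb E[f_q(S)]\ge\left(1-\frac1e-\epsilon\right)OPT_{(1-\epsilon)q}.$$

The exponent 14 has not been optimized. Because the dependence on $\epsilon$ is polynomial, we can also compare with the optimum at $q$ itself, for most $q$.

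**Corollary 1.** *Let $0<\gamma\le1$, and run SURVEY with $\epsilon=\gamma^2/(4\ln n)$, so that it makes $n\sqrt q\,(\gamma^{-1}\log n)^{O(1)}$ queries in expectation. For every $G$ and $K$,*
$$\mathbb E[f_q(S)]\ge(1-1/e-\gamma)\,OPT_q$$
*holds for all $q\in(0,1/2]$ outside a set $\mathcal B$ with $\int_{\mathcal B}dq/q\le\gamma$.*

*Proof.* The function $\ln OPT_q$ is increasing and takes values in $[0,\ln n]$. Hence
$$\int_0^{1/2}\ln\frac{OPT_q}{OPT_{(1-\epsilon)q}}\,\frac{dq}q\le\ln\frac1{1-\epsilon}\cdot\ln n\le\frac{\gamma^2}2.$$
Let $\mathcal B$ be the set where the logarithm in the integrand exceeds $\gamma/2$. It has measure at most $\gamma$. Outside it, Theorem 1 gives the ratio $(1-1/e-\epsilon)e^{-\gamma/2}\ge1-1/e-\gamma$. □

The rest of Section 1 proves Theorem 1.

#### Analysis of Steps 1 and 2

Nodes are queried independently, each with probability at most $r+T\theta\le2\ell^{14}\sqrt{3\lambda}$. This is the claimed query bound, and the running time is clearly polynomial. We next show that Simulate is accurate.

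**Lemma 4.** *Fix $S$, $\mu$, $\xi$ and $0<\eta\le1$. With probability at least $1-2n\exp(-\eta^2r\theta/(3\mu))$ over $R$,*
$$A_{e^{-\eta}\mu}(S)\subseteq\mathrm{Simulate}(S,\mu,\xi)\subseteq A_{e^{\eta}\mu}(S).$$

*Proof.* Reveal whether a node belongs to $R$ only when it joins $I$, starting with the nodes of $S$. The next node to join is determined by what has been revealed so far.

Fix $u$ with $\xi_u>\theta$, and list its neighbors in the order in which they join. By the previous paragraph, their indicators of membership in $R$ form an initial segment of a sequence of independent Bernoulli$(r)$ variables. Let $X_k$ be the sum of the first $k$ terms of that sequence, and put $k_0=\xi_u/\mu\ge\theta/\mu$. Markov's inequality applied to $e^{\pm\eta X_k}$ gives
$$\Pr\big[X_{\lfloor e^{-\eta}k_0\rfloor}\ge rk_0\big]\le e^{-rk_0(\eta-1+e^{-\eta})},\qquad\Pr\big[X_{\lceil e^{\eta}k_0\rceil}<rk_0\big]\le e^{-rk_0(e^\eta-1-\eta)}.$$
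Both bounds are at most $\exp(-\eta^2r\theta/(3\mu))$.

Suppose that neither event occurs for any $u$. Then the following two implications hold throughout the run:
$$\mu\,\hat d(u,I)\ge\xi_u\ \Rightarrow\ e^\eta\mu\,d(u,I)\ge\xi_u,\qquad \mu\,\hat d(u,I)<\xi_u\ \Rightarrow\ e^{-\eta}\mu\,d(u,I)<\xi_u.$$
They also hold when $\xi_u\le\theta$, because then $\hat d=d$. By induction, the first implication keeps $I$ inside $A_{e^\eta\mu}(S)$. By the second, the final set satisfies the defining condition of $A_{e^{-\eta}\mu}(S)$, and so contains it. □

Take $\eta=\ell^{-7}$, and write $A^t$ for the sets of Lemma 1 built from $\xi^t$. If $r=1$, Simulate is exact. Otherwise $\eta^2r\theta/(3\lambda_t)\ge\ell$. So, except with probability $2n^2Te^{-\ell}$,
$$A^t_{e^{-\eta}\lambda_t}(v)\subseteq\hat C^t_v\subseteq A^t_{e^{\eta}\lambda_t}(v)\qquad\text{for all }t,v.\tag{2}$$
To avoid conditioning on this event, we analyze a *modified run*, in which any $\hat C^t_v$ that violates (2) is replaced by $A^t_{\lambda_t}(v)$. In the modified run (2) always holds. It differs from the real run with probability at most $2n^2Te^{-\ell}$.

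#### Analysis of Step 3

Let $\mathcal X=\{x\in\mathbb R_{\ge0}^V:x(V)=K\}$. The objective of Step 3 is
$$F_M(x)=\mathbb E\sum_{\text{clusters }C}\psi_M(C,x),$$
where the live graph is drawn at a random rate distributed as $\lambda_t$.

**Lemma 5.** *For all $M,M'>0$ the following hold.*

1. *$F_M$ is concave, $F_M(0)=0$, $\partial_vF_M(x)=\mathbb E\,g_M(C(v),x)$, and $F_M(x)=\sum_vx_v\,\mathbb E\,\phi_M(C(v),x)$.*
2. *Adding live edges does not decrease $\sum_C\psi_M(C,x)$.*
3. *$\psi_M\ge\min\{1,M/M'\}\,\psi_{M'}$.*
4. *The functions $g_M$ and $\phi_M$ take values in $[0,M]$, and they are $M$-Lipschitz in each of $\ln s$ and $\ln(1+z)$.*

*Proof.* Part 1 follows from the definitions, and part 3 follows from (1).

For part 2, note that $\psi_M$ is the minimum of $s(1-e^{-z})$ and $s(1-e^{-Mz/s})$. The first function is superadditive in $(s,z)$ because $1-e^{-z}$ is increasing. The second is superadditive because it is concave and homogeneous of degree one. A minimum of superadditive functions is superadditive, so merging two clusters cannot lower the sum.

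For part 4, put $\kappa=\min\{1,M/s\}$, so that $g_M=\min\{s,M\}e^{-\kappa z}$. Its derivative in $\ln s$ is $se^{-z}\le M$ for $s<M$, and $M\kappa ze^{-\kappa z}\le M$ for $s>M$. Its derivative in $\ln(1+z)$ has absolute value at most $M(1+\kappa z)e^{-\kappa z}\le M$. These bounds pass to $\phi_M$, since $\ln(1+uz)$ is 1-Lipschitz in $\ln(1+z)$ for $u\in[0,1]$. □

Let $\mathbb E_t$ denote expectation given $R$ and $(\xi^s,\lambda_s)_{s<t}$. These variables determine $x^t$, and they are independent of $(\xi^t,\lambda_t)$.

**Lemma 6.** *In the modified run, for all $M$, $t$ and $v$,*
$$\big|\mathbb E_t\,g_M(\hat C^t_v,x^t)-\partial_vF_M(x^t)\big|\le\delta M,\qquad\Big|\mathbb E_t\sum_ux^t_u\,\phi_M(\hat C^t_u,x^t)-F_M(x^t)\Big|\le\delta KM.$$

*Proof.* If every $\hat C^t_v$ were replaced by $A^t_{\lambda_t}(v)$, both differences would vanish, by Lemmas 1 and 5(1). To bound the effect of this replacement, define
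$$\Psi(\mu)=\ln|A^t_\mu(v)|+\ln\big(1+x^t(A^t_\mu(v))\big).$$
By (2) and Lemma 5(4), the replacement changes each of $g_M$ and $\phi_M$ by at most $M\big(\Psi(e^\eta\lambda_t)-\Psi(e^{-\eta}\lambda_t)\big)$.

For fixed $\xi^t$ and $x^t$, the function $\Psi$ is increasing with values in $[0,3\ln n]$. Also, $\ln\lambda_t$ is uniform on an interval of length $\epsilon/2$. The expected change is therefore at most $M\cdot\frac2\epsilon\cdot2\eta\cdot3\ln n\le M\eta\ell=\delta M$. □

**Lemma 7.** *In the real run, with probability at least $1-1/\ell$, every $M$ used in Step 3 satisfies*
$$F_{\hat M}(\bar x_{\hat M})\ge\max_{\mathcal X}F_M-9\delta KM.$$

*Proof.* Consider the modified run. Fix $M$ and a maximizer $x^*$ of $F_M$ on $\mathcal X$. Put
$$\bar F_M=\frac1T\sum_tF_M(x^t),\qquad Y_t=\sum_v(x^*_v-x^t_v)\,g_M(\hat C^t_v,x^t)\in[-KM,KM].$$
Recall that $\delta^2T=\ell\ge\ln n$. We have three bounds.

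- Concavity and Lemma 6 give $F_M(x^*)-F_M(x^t)\le\mathbb E_tY_t+2\delta KM$.
- The Azuma–Hoeffding inequality gives $\frac1T\sum_t(\mathbb E_tY_t-Y_t)\le\delta KM$, except with probability $e^{-\ell/2}$.
- Lemma 3 gives $\frac1T\sum_tY_t\le2\delta KM$.

Together they show that $\bar F_M\ge F_M(x^*)-5\delta KM$.

The $T$ terms averaged in the score lie in $[0,KM]$. By Lemma 6 and Azuma–Hoeffding, their average is within $2\delta KM$ of $\bar F_M$, except with probability $2e^{-2\ell}$. In that case
$$\bar F_M-4\delta KM\le\mathrm{score}(M)\le\bar F_M.$$
When these events hold for all $M$, concavity gives
$$F_{\hat M}(\bar x_{\hat M})\ge\bar F_{\hat M}\ge\mathrm{score}(\hat M)\ge\mathrm{score}(M)\ge\max_{\mathcal X}F_M-9\delta KM.$$
Including the chance that the two runs differ, the failure probability is at most $3(\log_2n+2)e^{-\ell/2}+2n^2Te^{-\ell}\le1/\ell$. □

#### Analysis of Step 4

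It remains to show that a small cap does not lower the optimum. We use the following lemma, which is proved in Section 1.4.

**Lemma 8.** *Let $\mu>0$, $0<\sigma\le1$, $B\ge OPT(e^{3\sigma}\mu)$ and $0<h\le\sigma K/(4B)$. There is a vector $y\in\mathbb R^V_{\ge0}$ with $y(V)\le8hB/\sigma^3$ such that, for every node $v$,*
$$\mathbb E_\mu\exp\big(h|C(v)|-y(C(v))\big)\le2.$$

Let $\Omega_0=OPT(e^{-\epsilon}\lambda)$. By (1), $\Omega_0\ge OPT_{(1-\epsilon)q}$.

**Lemma 9.** *If $M\ge\min\{n,16\ell^5\Omega_0/K\}$, then $\max_{\mathcal X}F_M\ge(1-1/e)(1-2/\ell)\,\Omega_0$.*

*Proof.* The function $F_M$ is the same for all $M\ge n$, so we may assume that $M\ge16\ell^5\Omega_0/K$.

Consider the rates $e^{3j/\ell-\epsilon}\lambda$ for $j=0,\dots,\lceil\log_2n\rceil$. All are at most $e^{-\epsilon/2}\lambda$. The optimum lies between 1 and $n$, so it cannot more than double at every step. Hence one of these rates, say $\mu$, satisfies $OPT(e^{3/\ell}\mu)\le2\Omega_1$, where $\Omega_1=OPT(\mu)\ge\Omega_0$.

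Apply Lemma 8 with $\sigma=1/\ell$, $B=2\Omega_1$ and $h=K/(16\ell^4\Omega_1)$. It gives a vector $y$ with $y(V)\le K/\ell$. By Markov's inequality, with probability at least $1-2ne^{-\ell}$, every cluster at rate $\mu$ satisfies
$$h|C|\le\ell+y(C).\tag{3}$$

Let $S^*$ be an optimal set of size $K$ at rate $\mu$. Put $x=\mathbf 1_{S^*}+y$ and $M'=\ell/h=16\ell^5\Omega_1/K$. If $C$ meets $S^*$ and satisfies (3), then $x(C)\ge1+y(C)\ge\max\{1,|C|/M'\}$. Therefore $\psi_{M'}(C,x)\ge(1-1/e)|C|$. The random rate in the definition of $F_{M'}$ is at least $\mu$, so Lemma 5(2) yields
$$F_{M'}(x)\ge(1-1/e)(\Omega_1-2n^2e^{-\ell})\ge(1-1/e)(1-1/\ell)\,\Omega_1.$$
Lemma 5(3) gives $F_M(x)\ge(\Omega_0/\Omega_1)F_{M'}(x)$. Finally, $K\le x(V)\le K(1+1/\ell)$. By concavity, rescaling $x$ into $\mathcal X$ keeps at least a $1-1/\ell$ fraction of its value. □

Now let $M$ be the least power of two that satisfies the hypothesis of Lemma 9. This value is used in Step 3, and $9\delta KM\le288\,\Omega_0/\ell$. By Lemmas 7 and 9, with probability at least $1-1/\ell$ the vector $\bar x=\bar x_{\hat M}$ satisfies $F_{\hat M}(\bar x)\ge(1-1/e-290/\ell)\,\Omega_0$.

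The seeds drawn in Step 4 miss a given set $C$ with probability $(1-\bar x(C)/K)^K\le e^{-\bar x(C)}$. Given Steps 1–3, their expected influence is thus at least
$$\mathbb E_\lambda\sum_C|C|\big(1-e^{-\bar x(C)}\big)\ge\mathbb E_\lambda\sum_C\psi_{\hat M}(C,\bar x)\ge F_{\hat M}(\bar x),$$
where the last inequality is Lemma 5(2). We conclude that $\mathbb E[f_q(S)]\ge(1-1/e-291/\ell)\,\Omega_0$. Since $\ell\ge300/\epsilon$, Theorem 1 follows. □

### 1.4 Covering the large clusters

We now prove Lemma 8. Vanneuville [14] shows that if no node is likely to lie in a large cluster, then a small decrease in the edge probability gives cluster sizes an exponential tail. We recast his comparison as a supermartingale and extend it to graphs in which some nodes *are* likely to lie in large clusters. The vector $y$ pays for those nodes, and the first three claims keep its total small.

*Proof of Lemma 8.* Put $\mu_i=e^{i\sigma}\mu$, and define
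$$U=\big\{u:\mathbb E_{\mu_2}\big[e^{-h|C(u)|}\big]<1-\sigma/2\big\}.$$

**Claim 1.** *There is a set $S_0$ with $|S_0|\le K$ such that $\Pr_{\mu_2}[u\leftrightarrow S_0]\ge\sigma/4$ for all $u\in U$.*

*Proof.* Run the greedy algorithm on $f(\cdot\,;\mu_2)$ for $K$ steps. Its gains sum to at most $B$, so some step gains at most $B/K$. Let $S_0$ be the set just before that step. Then every node $u$ has marginal gain
$$\mathbb E_{\mu_2}\big[|C(u)|\,\mathbf 1\{u\not\leftrightarrow S_0\}\big]\le B/K.$$
For $u\in U$, it follows that
$$\frac\sigma2<\mathbb E_{\mu_2}\big[1-e^{-h|C(u)|}\big]\le\Pr\nolimits_{\mu_2}[u\leftrightarrow S_0]+\frac{hB}K\le\Pr\nolimits_{\mu_2}[u\leftrightarrow S_0]+\frac\sigma4.\qquad\square$$

**Claim 2.** *$f(U;\mu_2)\le4B/\sigma^2$.*

*Proof.* We use sprinkling, in the manner of Grimmett and Marstrand [7]. The live graph at rate $\mu_3$ is the union of one at rate $\mu_2$ and an independent one at rate $\mu_3-\mu_2\ge\sigma\mu_2$.

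Fix a node $v$, and condition on its cluster at rate $\mu_2$ being a set $D$ that contains some $u\in U$. We show that $v\leftrightarrow S_0$ at rate $\mu_3$ with conditional probability at least $\sigma^2/4$. This is clear if $D$ meets $S_0$.

Otherwise, let $L$ be the number of edges of $G$ between $D$ and the nodes joined to $S_0$ within $G-D$ at rate $\mu_2$. The conditioning does not affect the edges of $G-D$, so $L$ has its unconditional law. By (1), one of these $L$ edges is sprinkled with probability at least
$$\mathbb E\big[1-e^{-\sigma\mu_2L}\big]\ge\sigma\,\mathbb E\big[1-e^{-\mu_2L}\big].$$
The last expectation is the unconditional probability, at rate $\mu_2$, that some node of the fixed set $D$ is joined to $S_0$. By Claim 1, it is at least $\sigma/4$.

Summing over $v$ gives $\frac{\sigma^2}4f(U;\mu_2)\le f(S_0;\mu_3)\le B$. □

For a rate $\nu$, a set $\Gamma$ and a node $w\notin\Gamma$, let $\chi_\Gamma(w)$ be the expected size of the cluster of $w$ in $G-\Gamma$ at rate $\nu$.

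**Claim 3.** *There are $\nu\in[\mu_1,\mu_2]$ and $\Gamma\supseteq U$ such that*
$$\sum_{u\in\Gamma}\Big(1+\nu\sum_{w\in N(u)\setminus\Gamma}\chi_\Gamma(w)\Big)\le\frac{8B}{\sigma^3}.$$

*Proof.* Apply the mean value theorem in the variable $\ln\nu$. By Claim 2, some $\nu\in[\mu_1,\mu_2]$ satisfies $\nu\frac{d}{d\nu}f(U;\nu)\le4B/\sigma^3$.

Draw $\Gamma=C(U)$ at rate $\nu$. Making an edge $uw$ live, with $u\in\Gamma$ and $w\notin\Gamma$, increases $|C(U)|$ by $|C(w)|$. No other edge increases it. Given $\Gamma$, the edges of $G-\Gamma$ are still independent at rate $\nu$. By Russo's formula, the left side of the claim therefore has expectation
$$f(U;\nu)+\nu\frac{d}{d\nu}f(U;\nu)\le\frac{8B}{\sigma^3}.$$
Some outcome of $\Gamma$ does at least as well as the expectation. □

Fix this $\nu$ and $\Gamma$. Define
$$y_u=h\Big(1+\nu\sum_{w\in N(u)\setminus\Gamma}\chi_\Gamma(w)\Big)\ \text{ for }u\in\Gamma,\qquad y_u=0\ \text{ for }u\notin\Gamma.$$
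Claim 3 is the required bound on $y(V)$.

To bound the exponential moment, explore $C(v)$ at rate $\mu$, one edge at a time. The state consists of the set $I$ of nodes reached and the set $P$ of unexamined edges from $I$ to $V\setminus I$. Initially $I=\{v\}$. The exploration ends when $P=\emptyset$, and then $I=C(v)$.

Given a state, draw a fresh live graph at the *higher* rate $\nu$. Let $Z$ be the set of nodes reached by live paths that leave $I$ along an edge of $P$ and have all their later nodes outside $I\cup\Gamma$. Define
$$\Phi(I,P)=\mathbb E_\nu\big[e^{-h|I\cup Z|}\big],\qquad X=\frac{e^{-y(I)}}{\Phi(I,P)}.$$

**Claim 4.** *$X$ is a supermartingale along the exploration.*

*Proof.* Suppose the next edge examined is $e$, leading to $w\notin I$. Let $\Phi$ be the current value. Let $\Phi_1$ and $\Phi_0$ be the next values if $e$ is live and if it is not. Let $Z_0$ be the set $Z$ for the state $(I,P\setminus\{e\})$.

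*Case 1: $w\in\Gamma$.* The edge $e$ plays no part in $Z$, so $\Phi_0=\Phi$. Adding $w$ to $I$ replaces $Z_0$ by $Z_0\cup Z_w$, where $Z_w$ is the set reached from $w$ through nodes outside $I\cup\Gamma$. We have $h(1+\mathbb E_\nu|Z_w|)\le y_w$. The inequalities of Harris and Jensen give
$$\Phi_1\ge\Phi\,e^{-h}\,\mathbb E_\nu\big[e^{-h|Z_w|}\big]\ge\Phi\,e^{-y_w}.$$
So $X$ does not increase in either outcome.

*Case 2: $w\notin\Gamma$.* Here $y_w=0$. Put $p=1-e^{-\nu}$ and $p'=1-e^{-\mu}$. Conditioning on $e$ in the fresh graph gives $\Phi=(1-p)\Phi_0+p\Phi_1$.

Adding $w$ replaces $I\cup Z_0$ by $I\cup Z_0\cup C'$, where $C'$ is the cluster of $w$ in $G-(I\cup\Gamma)$. Since $w\notin U$ and $\nu\le\mu_2$, we have $\mathbb E_\nu[e^{-h|C'|}]\ge1-\sigma/2$. By Harris's inequality, $\Phi_1=(1-a)\Phi_0$ for some $a\in[0,\sigma/2]$. The step multiplies $X$ by a factor whose mean is
$$(1-p')\frac\Phi{\Phi_0}+p'\frac\Phi{\Phi_1}=(1-pa)\Big(1+\frac{p'a}{1-a}\Big).$$
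This is at most 1 whenever $\frac{p'}{1-p'}\le(1-a)\frac p{1-p}$. That condition holds, because convexity gives
$$\frac{p'}{1-p'}=e^\mu-1\le\frac\mu\nu(e^\nu-1)\le e^{-\sigma}\frac p{1-p}\le\Big(1-\frac\sigma2\Big)\frac p{1-p}.\qquad\square$$

Initially $X\le2$. Indeed, $\Phi\ge1-\sigma/2$ if $v\notin\Gamma$, and $\Phi\ge e^{-y_v}$ if $v\in\Gamma$, as in Case 1. After at most $|E|$ steps the exploration ends with $X=\exp(h|C(v)|-y(C(v)))$. Claim 4 now gives Lemma 8. □

## 2 Estimating the influence of a given seed set

For a single cascade, Lemma 4 gives a much smaller logarithmic factor than Theorem 1.

**Theorem 2.** *Let $0<\epsilon\le1/2$. For any graph and any given seed set $S$, an expected $O(n\sqrt{q\log n}/\epsilon)$ uniformly random queries suffice to produce a set $\hat A$ such that*
$$\Pr\big[A^-\subseteq\hat A\subseteq A^+\big]\ge1-n^{-2}.$$
*Here $A^-$ and $A^+$ are coupled with $\hat A$, and they are distributed as the sets influenced by $S$ at probabilities $(1-\epsilon)q$ and $(1+\epsilon)q$.*

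*Proof.* Take $\eta=\epsilon/2$ and $r=\theta=\min\{1,\sqrt{12\lambda\ln n}/\eta\}$, and return Simulate$(S,\lambda,\xi)$. This uses at most $2rn$ queries in expectation. If $r=1$, the simulation is exact. Otherwise the inclusions of Lemma 4 fail with probability at most $2n^{-3}$.

By (1), the rates $e^{\pm\eta}\lambda$ correspond to probabilities in $[(1-\epsilon)q,(1+\epsilon)q]$. So we may take $A^\pm$ to be the sets of Lemma 1 at the rates that correspond to $(1\pm\epsilon)q$. □

Call a number an *$\epsilon$-estimate* for $S$ if it lies between $f_{(1-\epsilon)q}(S)-\epsilon n$ and $f_{(1+\epsilon)q}(S)+\epsilon n$. For fixed $\epsilon$ and large $n$, the average of $|\hat A|$ over $O(\epsilon^{-2})$ independent runs is an $\epsilon$-estimate with probability at least $2/3$. This costs $O(n\min\{1,\sqrt{q\log n}\})$ queries. A sampling rate of the same form appears in the work of Censor-Hillel et al. [3] on vertex connectivity.

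## 3 Lower bound

**Theorem 3.** *Fix $\alpha,\kappa\in(0,1)$ and $\epsilon\in(0,1/4]$. There is a constant $c>0$ such that the following holds for all large $n$ and all $q$ with $n^{\kappa-1}\le q\le1/2$. Suppose that a randomized adaptive algorithm does one of these tasks on every $n$-node graph:*

- *it chooses one seed with expected influence at least $\alpha\,OPT_{q/2}$, where $K=1$; or*
- *given one seed, it returns an $\epsilon$-estimate with probability at least $2/3$.*

*Then on some input its expected number of queries is at least $c\,n\min\{1,\sqrt{q\log n}\}$.*

So Theorem 1 is optimal up to logarithmic factors, and the estimation bound of Section 2 is optimal up to a constant. In particular, $o(n)$ queries suffice for estimation on all graphs exactly when $q=o(1/\log n)$. Assumptions 1 and 2 in the supplement to [15] force $q=\Omega(1/\log n)$. In that range, some restriction on the network, such as their block model, is necessary for sublinear seeding.

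The proof hides the edges of a uniform random tree. Uniform spanning trees were also used as hard instances by Gu et al. [8], for connectivity under noisy edge queries.

### 3.1 A hidden tree

A *gadget* consists of $m$ known cliques of size $D$, joined according to a hidden graph on $\{1,\dots,m\}$ that we call its *pattern*. Fix $\beta\in(0,1]$. For each pattern edge $ij$, every node in cliques $i$ and $j$ receives an independent exponential clock with mean 1. A node is a *port* of $ij$ if this clock is at most $\beta$. Every port of $ij$ in clique $i$ is adjacent to every port of $ij$ in clique $j$.

We compare two distributions on gadgets.

- Under $\Pr_1$, the pattern is a uniform spanning tree.
- Under $\Pr_2$, the pattern is a spanning forest with two trees, of sizes $m_1$ and $m_2$. Each such forest has probability $(m_1m_2)^2/N_2$, where $N_2$ is the normalizing constant.

By the formulas of Cayley and Stirling,
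$$N_2=\frac12\sum_{k=1}^{m-1}\binom mkk^k(m-k)^{m-k},$$
and the $k$th term is of order $m^m\sqrt{m/(k(m-k))}$. Hence $N_2=\Theta(m^{m+1/2})$. Call a forest *$\rho$-balanced* if both of its trees have size at least $\rho m$. The same estimate gives
$$\Pr\nolimits_2[\text{the pattern is not }\rho\text{-balanced}]=O(\sqrt\rho).\tag{4}$$

We will use the weighted form of Cayley's formula.

**Lemma 10** (see [11])**.** *Take $k$ objects with weights $W_A$ that sum to $W$, and give the pair $AB$ weight $W_AW_B$. Weigh a spanning tree on these objects by the product of its edge weights. The total weight of all spanning trees is $W^{k-2}\prod_AW_A$.*

**Lemma 11.** *There is an absolute constant $c_0>0$ such that, for large $m$, every test that makes at most $m\ln m/(100\beta)$ queries to a gadget satisfies*
$$\Pr\nolimits_2[\text{accept}]\ge c_0\big(\Pr\nolimits_1[\text{accept}]-\tfrac12\big).$$

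*Proof.* We may assume that the test is deterministic and never repeats a query.

We answer a query at a node $u$ gradually, letting a timer run from 0 to $\beta$. A pattern edge is *found* the first time that a timer reaches one of its clocks at the node being queried. We then reveal that edge and all of its clocks. This information determines the answers to all queries.

Let $\tau_i$ be the total time spent in clique $i$, and put $w_i=e^{-\tau_i}$. The found edges form a forest $\mathcal F$, whose components we call *pieces*. For a piece $A$, put $W_A=\sum_{i\in A}w_i$. Let
$$W=\sum_AW_A,\qquad\Sigma=\sum_AW_A^2.$$
Given a pattern $\mathcal P\supseteq\mathcal F$, the likelihood of the history is
$$w(\mathcal P)=\prod_{ij\in\mathcal P\setminus\mathcal F}w_iw_j$$
times a factor that does not depend on $\mathcal P$. So under $\Pr_1$, given the history, the unfound edges form a spanning tree on the pieces, weighted as in Lemma 10.

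**Claim 5.** *Under $\Pr_1$, the process $\Sigma W^2$ is a supermartingale.*

*Proof.* Contracting $A$ and $B$ in Lemma 10 shows that they are joined by a pattern edge with conditional probability $(W_A+W_B)/W$. The end of this edge in $A$ is $i$ with probability $w_i/W_A$.

Suppose that the timer is running in clique $i\in A$. Then $W_A$ and $W$ decrease at speed $w_i$. Each unfound edge at $i$ is found at rate 1, and merging $A$ with $B$ adds $2W_AW_B$ to $\Sigma$. The drift of $\Sigma$ is therefore
$$-2w_iW_A+\sum_{B\ne A}\frac{w_i}{W_A}\cdot\frac{W_A+W_B}W\cdot2W_AW_B\le\frac{2w_i\Sigma}W.$$
The process $W^2$ is continuous, with derivative $-2w_iW$. So the drift of $\Sigma W^2$ is at most zero. □

Initially $\Sigma W^2=m^3$. With $\Pr_1$-probability at least $1/2$, the final history thus satisfies
$$\Sigma W^2\le2m^3.\tag{5}$$
It suffices to show that the likelihood ratio of $\Pr_2$ to $\Pr_1$ is at least $c_0$ on every such history. Fix one, and let $k$ be its number of pieces.

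No piece has more than $m/6$ elements. Indeed, $\sum_i\tau_i\le m\ln m/100$, so by Jensen's inequality such a piece would have $W_A\ge m^{0.94}/6$. Since $\Sigma W^2\ge W_A^4$, this contradicts (5) for large $m$. It follows that at least $m^4/4$ quadruples $(i_1,i_2,i_3,i_4)$ lie in four distinct pieces $A_1,\dots,A_4$.

**Claim 6.** *Fix such a quadruple. Consider the two-tree forests $\mathcal P\supseteq\mathcal F$ that have $i_1,i_2$ in one tree and $i_3,i_4$ in the other. Their total weight, divided by the total weight of the spanning trees containing $\mathcal F$, is at least $1/(20W\sqrt\Sigma)$.*

*Proof.* Classify these forests by the path of pieces $A_1,B_1,\dots,B_j,A_2$. The edges of this path contribute the factor $W_{A_1}W_{A_2}\prod_lW_{B_l}^2$. Let $W'$ be the total weight of its pieces.

Contract the path and $A_3$ into a single root, of weight $W'+W_{A_3}$. The remaining edges form a spanning tree on $k-j-2$ objects. The branch that contains $A_4$ must attach to the root within $A_3$. This holds for a $W_{A_3}/(W'+W_{A_3})$ share of the weight. By Lemma 10, the forests with the given path have total weight
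$$W^{k-j-4}\prod_AW_A\prod_{l=1}^jW_{B_l}.$$

Divide by $W^{k-2}\prod_AW_A$ and sum over paths. The result is $W^{-2}\sum_{j\ge0}\pi_j$. Here $\pi_j$ is the probability that $j$ independent pieces, drawn with probabilities $W_A/W$, are distinct and avoid $A_1,\dots,A_4$.

Put $a=\sqrt\Sigma/W$. A union bound gives $\pi_j\ge1-j^2a^2/2-4ja$, which is at least $1/2$ for $0\le j\le1/(10a)$. Hence $\sum_j\pi_j\ge1/(20a)$. □

A forest with tree sizes $m_1,m_2$ separates exactly $2(m_1m_2)^2$ quadruples in this way. The likelihood ratio is therefore at least
$$\frac{m^{m-2}}{N_2}\cdot\frac12\cdot\frac{m^4}4\cdot\frac1{20W\sqrt\Sigma}.$$
By (5) and $N_2=\Theta(m^{m+1/2})$, this is at least an absolute constant. □

### 3.2 Reduction

*Proof of Theorem 3.* Let $\rho$, $J$ and $H$ be constants, to be chosen in that order. Set
$$m=\lfloor n^{\kappa/2}\rfloor,\qquad D=\Big\lfloor\frac n{JHm}\Big\rfloor,\qquad b=100\max\Big\{\ln n,\sqrt{\frac{\ln n}q}\Big\},\qquad\beta=\frac bD=o(1).$$
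The query limit in Lemma 11 is then
$$Q_0=\frac{mD\ln m}{100\,b}=\Theta\big(n\min\{1,\sqrt{q\log n}\}\big).$$

A *chain* consists of $H$ copies of one gadget. Each copy has an entry clique and an exit clique, chosen uniformly and independently. The exit of each copy is made completely adjacent to the entry of the next. Chains have the following two properties.

*A tree gives one cluster.* By the Chernoff bound, with probability $1-o(1)$ every pattern edge has at least $b/4$ ports on each side. Call a tree gadget with this property *good*. We have $qD=n^{\Omega(1)}$ and $qb^2\ge10^4\ln n$. So at probability $q/2$, all cliques are internally connected and all links between cliques contain a live edge, with probability $1-o(1)$. A chain of good gadgets is then a single cluster, of size $HmD$.

*A balanced forest gives small components.* Suppose the pattern is $\rho$-balanced. Each copy separates its entry from its exit independently, with probability at least $\rho$. So the probability that some component of the chain meets more than $L$ copies is at most $H(1-\rho)^{L-2}$.

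Now suppose that a seeding algorithm has the stated guarantee and makes at most $Q$ queries in expectation on every graph. We use it to test an unknown gadget.

In one *trial*, we build $J$ disjoint chains and pad the graph with isolated nodes. One chain, in a uniformly random position, uses the unknown gadget. The others use independent samples from $\Pr_2$, conditioned on being $\rho$-balanced. We run the algorithm on this graph, answering each of its queries with at most one query to the unknown gadget. The trial *succeeds* if the seed lies in the chain of the unknown gadget.

The test runs $t=\lceil9/\alpha\rceil$ independent trials and accepts if any of them succeeds. It stops and rejects if it would need more than $20tQ$ queries.

Suppose that the gadget is drawn from $\Pr_2$. Conditioned on balance, the $J$ chains in a trial are independent and identically distributed, so the trial succeeds with probability at most $1/J$. By (4),
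$$\Pr\nolimits_2[\text{accept}]\le O(\sqrt\rho)+t/J.$$
Choose $\rho$ and $J$ so that this is less than $c_0/4$.

Next choose $H$ so large that $JH(1-\rho)^{\alpha H/4-2}\le\alpha/4$. Suppose that the gadget is good. Then $OPT_{q/2}\ge(1-o(1))HmD$, and no seed influences more than $HmD$ nodes. Except with probability $\alpha/4$, every seed outside the good chain influences at most $\alpha HmD/4$ nodes. The guarantee of the algorithm gives
$$\alpha-o(1)\le\Pr[\text{the trial succeeds}]+\frac\alpha4+\frac\alpha4.$$
So each trial succeeds with probability at least $\alpha/3$. By Markov's inequality, the test stops early with probability at most $1/20$. Therefore
$$\Pr\nolimits_1[\text{accept}]\ge1-e^{-3}-\frac1{20}-o(1)\ge\frac34.$$
These two bounds contradict Lemma 11 unless $20tQ>Q_0$. This proves the claim for seeding.

For estimation, take $J=1$ and let the seed be any node in the chain of the unknown gadget. If the gadget is good, every $\epsilon$-estimate is at least $(3/4-o(1))n$. If it is balanced, then except with probability $H(1-\rho)^{H/8-2}$ every $\epsilon$-estimate is at most $3n/8$.

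The test accepts when the median of $t$ independent estimates exceeds $n/2$, with the same stopping rule as before. Take $\rho$ to be a small constant, and $H$ and $t$ to be large constants. Then again $\Pr_1[\text{accept}]\ge3/4$ and $\Pr_2[\text{accept}]<c_0/4$, so Lemma 11 gives $20tQ>Q_0$. □

Two questions remain open. We do not know the correct power of $\log n$ for seeding. We also do not know whether the exceptional set of probabilities in Corollary 1 can be removed.
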